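# Competitive Algorithms For Servers With Set Requests In Arbitrary Metrics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online server problems in which a request offers a choice. Each of $k$ servers moves in its own metric space. A request lists at most $r$ pairs (server, point), and an algorithm must bring one of the listed servers to the point paired with it. The model contains the generalized $k$-server problem, the weighted $k$-server problem, and metrical service systems with multiple servers. For none of them was a finite competitive ratio known in arbitrary metrics for $k\ge 3$.

We construct a deterministic algorithm whose competitive ratio depends only on $k$ and $r$. The ratio is a tower of exponentials, and we prove that this is unavoidable, even with randomization. In particular, the deterministic and the randomized competitive ratios of the generalized $k$-server problem are both towers of twos of height $(1+o(1))\cdot k$. The best previous lower bounds were doubly and singly exponential, respectively.

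## 1 Introduction

In many online tasks, a request can be satisfied in several ways. A customer is content with any of a few items, or a job can be done by any of a few machines, each in its own setting. An algorithm has to pick an alternative without knowing which one will turn out to be useful later.

For list update, this leads to the online Min-Sum Set Cover problem. Bienkowski and Mucha [BM23] showed that $r$ alternatives per request allow a competitive ratio of $O(r^2)$, independently of the list length. We ask whether server problems behave in the same way: is the cost of choice bounded independently of the underlying space?

We call the resulting model *Servers with Set Requests* (SSR). Server $i$ moves in a metric space $M_i$, and a request is a set of at most $r$ pairs $(i,p)$ with $p\in M_i$. It is served when, for one of these pairs, server $i$ stands at $p$. Three special cases have long histories.

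- In the *generalized $k$-server problem* [KT04], a request has one pair for each server.
- In the *weighted $k$-server problem* [FR94], the spaces are scaled copies of one space, and all servers are offered the same point.
- In *metrical service systems with multiple servers* (MSSMS) [Feu98, CV15], the spaces are equal, and all servers are offered the same $\ell$ points. Here $r=k\ell$.

### 1.1 Competitive ratio

An online algorithm ALG is $c$-competitive if $\mathrm{ALG}\le c\cdot \mathrm{OPT}+c'$ on every input. Here OPT is the optimal offline cost, and $c'$ does not depend on the requests. The algorithm is *strictly* $c$-competitive if $c'=0$. For randomized algorithms we take the expected cost against an oblivious adversary.

We write $\exp_0(x)=x$, $\exp_{h+1}(x)=2^{\exp_h(x)}$, and $\mathrm{tow}(h)=\exp_h(1)$.

### 1.2 Previous and our results

Sitters and Stougie [SS06] gave a competitive algorithm for the generalized 2-server problem, and Sitters [Sit14] showed that the generalized work function algorithm is competitive there too. For $k\ge3$, the existence of a competitive algorithm has remained open, even when all spaces are lines; see [BEKN18, Hwa26]. To our knowledge, finite ratios for MSSMS in arbitrary metrics were known only for $k=1$ or $\ell=1$. The strongest lower bounds for the generalized problem came from weighted uniform metrics [BEK17, AC21].

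We settle the existence question for all these problems. SSR has a deterministic algorithm that is strictly $\exp_{k+1}(r^{O(1)})$-competitive in all metric spaces (Theorem 14). For $r\ge k$, we prove a deterministic lower bound of $\Omega(\exp_k(r-k+1))$, and a randomized one with one exponential fewer (Theorem 18). Table 1 lists the consequences.

| Problem | Bound | Previously | This paper |
|---|---|---|---|
| generalized $k$-server | upper, det. | only $k\le2$ | $\mathrm{tow}(k+\log^*k+O(1))$ |
| generalized $k$-server | lower, det. | $2^{2^{k-O(1)}}$ | $\Omega(\mathrm{tow}(k))$ |
| generalized $k$-server | lower, rand. | $\Omega(2^k)$ | $\Omega(\mathrm{tow}(k-1)^2)$ |
| weighted $k$-server | upper, det. | only $k\le 2$ | $\mathrm{tow}(k+\log^*k+O(1))$ |
| MSSMS | upper, det. | only $k=1$ or $\ell=1$ | $\exp_{k+1}((k\ell)^{O(1)})$ |

**Table 1:** Competitive ratios in arbitrary metric spaces.

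We start from the lazy rule of [BM23]: all alternatives of a request receive budget, and an alternative is fetched once its budget covers a price. In Section 3, we use budgets to drive a bounded number of virtual *markers*. Markers find the optimal servers, up to a $\theta$ fraction of the total budget.

One would like to confine the real servers to the markers. This appears circular: a smaller $\theta$ needs more markers, and a generic algorithm on more markers magnifies the error more. We break the circle with two facts. First, serving each request with probability $1-\delta$ magnifies the error only by $1/\delta$, whatever the number of markers (Section 4). Second, if $\delta$ is below a threshold that depends only on $k$ and $r$, such a solution can be made exact (Section 2). The tower arises from this threshold, and Section 5 turns the same phenomenon into a lower bound.

### 1.3 Related work: uniform metrics

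Much more is known when each space is uniform. For the generalized problem, Bansal et al. [BEKN18] gave deterministic ratios of $O(k2^k)$ with equal weights and $2^{2^{k+3}}$ with arbitrary weights. Hwang [Hwa26] showed that the respective randomized ratios are $\Theta(k\log k)$ and $2^{\Theta(k)}$. Uniform MSSMS was studied in [Feu98, CV15, Hwa26]. Our lower bound shows that weighted uniform metrics are far from the hardest case.

### 1.4 Other related work

For $k=1$, SSR is the problem of chasing small sets. Its deterministic ratio is $\Theta(2^r)$ [FFK+98, CT26] and its randomized ratio is $\Theta(r^2)$ [BCR22, BCR23]. The ordinary $k$-server problem [MMS90] has deterministic ratio $\Theta(k)$ [KP95].

We use several known tools: Double Coverage on trees and its sum-of-distances potential [CL91], the work function algorithm for task systems [BLS92], following a perturbed leader [KV05], and the sunflower lemma [ER60]. Our markers act as a metric analogue of frequent-item counters [MG82]. Separate guarantees for service and movement costs appear in [BB00]. The merging operation of Section 2 is a Lipschitz version of a near-unanimity operation, and we iterate it as in majority amplification [Val84]. Using cheap servers to constrain an expensive one goes back to [FR94, KT04, BEK17].

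### 1.5 Problem definition and notation

A *configuration* is an element of $M=M_1\times\dots\times M_k$, and $d(x,y)=\sum_i d_i(x_i,y_i)$. A configuration $x$ *serves* a request $R$ if $x_i=p$ for some $(i,p)\in R$. Otherwise it *misses* $R$.

An input consists of an initial configuration $o$ and nonempty requests $R_1,\dots,R_m$ of size at most $r$. The bound $r$ is known to the algorithm, and we assume $r\ge2$. After seeing $R_t$, an algorithm moves to a configuration serving $R_t$ and pays the distance traveled.

A *trajectory* is a sequence of points, and $\mathrm{len}(\cdot)$ is the sum of the distances between consecutive ones. We write $[j]=\{1,\dots,j\}$, and logarithms are binary.

## 2 Grid Problem

We define
$$n_0=r+2,\qquad \mu_j=j!\,(2^jn_{j-1})^j,\qquad n_j=n_{j-1}\cdot2^{\mu_j},$$
and fix $n=n_k$ and $\delta=1/n^2$. These numbers depend only on $k$ and $r$.

### 2.1 Problem definition

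The Grid problem has the same inputs as SSR. An algorithm has $L$ *markers* in each space $M_i$, all starting at $o_i$. After seeing $R_t$, it may move them, deterministically and online. Let $D_t$ be their total movement in step $t$, and let $D=\sum_tD_t$.

A *state* $\sigma$ is a choice of one marker in each space, so there are $N=L^k$ states. Its position after step $t$ is the configuration $\sigma(t)$, and these positions form the *grid* $G_t$. Any two states are always within distance $D$ of each other.

A random trajectory $Y=(Y_0=o,Y_1,\dots,Y_m)$ is *$\varepsilon$-feasible* if, for each $t\ge1$, we have $Y_t\in G_t$ and $\Pr[Y_t\text{ misses }R_t]\le\varepsilon$. A solution to the Grid problem consists of the marker moves and a $\delta$-feasible trajectory $Y$, which may be chosen offline. Its cost is $D+\mathbf E[\mathrm{len}(Y)]$.

**Theorem 1.** *Suppose an algorithm for the Grid problem has cost at most $c\cdot\mathrm{OPT}$ on every input, where OPT is the optimum of SSR. Then SSR has a deterministic strictly $6N(4kn^3)^h c$-competitive algorithm, where $h=\lceil\log\log(2N)\rceil$.*

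### 2.2 Splitting game

The following game is played on partitions $P_1,\dots,P_k$ of $[n]$, each initially consisting of a single block. The player holds one block $B_i\in P_i$ for each $i$. In a move, the adversary splits one block of one partition in two. If that block is held, the player has to keep one of its parts.

A *witness* is a pair $(Z,A)$ with $Z\subseteq[k]$ and $A\subseteq[n]$ such that

- for $i\in Z$, we have $A\subseteq B_i$;
- for $i\notin Z$, the elements of $A$ lie in pairwise different blocks of $P_i$.

**Lemma 2.** *The player has a deterministic strategy under which a witness with $|A|\ge r+2$ exists at all times.*

*Proof.* The player maintains a witness $(Z,A)$, initially $([k],[n])$. When $B_i$ is split for some $i\in Z$, the player keeps a part containing at least half of $A$ and intersects $A$ with it. Other choices are arbitrary. The pair remains a witness.

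After each move, the player looks for witnesses $(Z',A')$ with $|Z'|<|Z|$ and $|A'|\ge n_{|Z'|}$. If there are any, it *switches* to one with the smallest $|Z'|$.

If $Z=\emptyset$, then $A$ never shrinks. For $|Z|=j\ge1$, we show that $A$ shrinks at most $\mu_j$ times without a switch. This gives $|A|\ge n_j/2^{\mu_j}\ge n_0$, as required.

Suppose that $A$ shrinks in $\mu_j+1$ moves, the last of which is move $t^+$, and that no switch happens up to and including that move. From each of these moves, pick one element removed from $A$. For a picked element $a$ and $i\in Z$, let $\lambda_i(a)$ be the move in which $a$ leaves $B_i$. Put $\lambda_i(a)=\infty$ if $a$ is still in $B_i$ after move $t^+$. The element $a$ is removed in move $\min_{i\in Z}\lambda_i(a)$, so these minima are pairwise different.

The sunflower lemma [ER60] states that among more than $j!\,(q-1)^j$ distinct sets of size $j$, there are $q$ sets whose pairwise intersections all coincide. Apply it to the sets $\{(i,\lambda_i(a)):i\in Z\}$ with $q=2^jn_{j-1}+1$. We obtain $q$ elements on which each $\lambda_i$ is either constant or injective.

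Let $\lambda^*$ be the smallest of the constant values, or $\infty$ if there is none. Let $t=\min\{\lambda^*-1,t^+\}$. Each of the $q$ elements is removed no later than move $\lambda^*$, so at least $q-1$ of them are removed by move $t$. Group these by the set $Z'=\{i\in Z:\lambda_i(a)>t\}$, which is a proper subset of $Z$. Some group $A'$ has at least $n_{j-1}\ge n_{|Z'|}$ elements.

We check that $(Z',A')$ is a witness after move $t$.

- For $i\in Z'$, no element of $A'$ has left $B_i$.
- For $i\in Z\setminus Z'$, the values of $\lambda_i$ on $A'$ are at most $t<\lambda^*$, so $\lambda_i$ is injective. Elements that left $B_i$ in different moves lie in different blocks.
- For $i\notin Z$, the elements were already separated when $Z$ was adopted.

Thus the player would have switched after move $t$, a contradiction. ∎

### 2.3 Merging trajectories

**Lemma 3.** *There are maps $F_\omega:M^n\to M$, indexed by $\omega\in[0,1)$, with the following properties. Let $\mathbf x=(x^1,\dots,x^n)$ and $y=F_\omega(\mathbf x)$.*

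1. *For each $i$, $y_i\in\{x^1_i,\dots,x^n_i\}$.*
2. *If at most one of $x^1,\dots,x^n$ misses a request, then $y$ serves it.*
3. *For any $\mathbf x,\bar{\mathbf x}$ and a uniformly random $\omega$, $\ \mathbf E[d(F_\omega(\mathbf x),F_\omega(\bar{\mathbf x}))]\le4kn^2\sum_a d(x^a,\bar x^a)$.*

*Proof.* For an integer level $s$ and $i\in[k]$, join $a,b\in[n]$ by an edge if $d_i(x^a_i,x^b_i)\le2^{s+\omega}$. Let $P_i^s$ be the partition into connected components. At high levels it has a single block, and at low levels its blocks are the classes of equal points.

We go through the levels downwards and present the refinements to the strategy of Lemma 2. Each refinement is broken into single splits by a fixed rule that depends only on the old and the new partitions. At the end, let $y_i$ be the point $x^a_i$ shared by all $a\in B_i$. This gives property 1.

For property 2, take a final witness $(Z,A)$ with $|A|\ge r+2$. A requested pair $(i,p)$ with $i\notin Z$ satisfies $x_i^a=p$ for at most one $a\in A$. Hence at least two elements of $A$ match no such pair. One of them serves the request, necessarily by a server $i\in Z$, and there it agrees with $y$.

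For property 3, let $\Delta=\sum_ad(x^a,\bar x^a)$. If the graphs of $\mathbf x$ and $\bar{\mathbf x}$ agree at all levels, so do the final blocks, and the outputs are within distance $\Delta$.

Otherwise, let $s$ be the highest level at which they differ. The two plays hold the same blocks at level $s+1$. In $\mathbf x$, each of these blocks has diameter at most $n2^{s+1+\omega}$. So the outputs are within distance $\Delta+2kn\cdot2^{s+\omega}$.

For some $i,a,b$, the threshold $2^{s+\omega}$ lies in the interval $J_{iab}$ between $d_i(x_i^a,x_i^b)$ and $d_i(\bar x_i^a,\bar x_i^b)$. For any interval $J\subseteq[0,\infty)$,
$$\mathbf E\Big[\sum_{s'\in\mathbb Z}2^{s'+\omega}\,\mathbf 1[2^{s'+\omega}\in J]\Big]=\int_{\mathbb R}2^u\,\mathbf 1[2^u\in J]\,du=\frac{|J|}{\ln2}.$$
As $\sum_{i}\sum_{a<b}|J_{iab}|\le n\Delta$, the expected distance is at most $(1+2kn^2/\ln2)\Delta\le4kn^2\Delta$. ∎

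**Corollary 4.** *If $Y$ is $\delta$-feasible, then there is a $1/(2N)$-feasible $Y'$ with $\mathbf E[\mathrm{len}(Y')]\le(4kn^3)^h\,\mathbf E[\mathrm{len}(Y)]$.*

*Proof.* Take $n$ independent copies of an $\varepsilon$-feasible trajectory and one independent $\omega$, and apply $F_\omega$ at each time. The result stays in the grids by property 1, because each grid is a product set. It is $(n^2\varepsilon^2/2)$-feasible by property 2. By property 3, the expected length grows by a factor of at most $4kn^3$.

Each such round squares the quantity $n^2\varepsilon/2$, which starts at $1/2$. After $h$ rounds, $\varepsilon\le2^{-2^h}\le1/(2N)$. ∎

### 2.4 Constructing online algorithm

Our algorithm ALG simulates the Grid algorithm and runs the work function algorithm on its states. Let $G_t^+$ be the set of configurations in $G_t$ that serve $R_t$. It is nonempty because $\delta<1$. For $x\in M$, define
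$$v_0(x)=d(o,x),\qquad v_t(x)=\min_{y\in G_t^+}\{v_{t-1}(y)+d(y,x)\}.$$
These functions are nonnegative and 1-Lipschitz. Moreover, $v_t\ge v_{t-1}$, with equality on $G_t^+$.

If ALG is in state $\sigma$ before step $t$, it moves to a state whose position $y_t$ attains the minimum defining $v_t(\sigma(t))$. For the analysis, let $y_0=o$, $V=\min_xv_m(x)$, and
$$e_t=\sum_\sigma\big(v_t(\sigma(t))-v_{t-1}(\sigma(t))\big).$$

**Lemma 5.** *It holds that $\sum_te_t\le N(V+2D)$ and $\mathrm{ALG}\le\sum_te_t+2D$.*

*Proof.* For each state, $v_{t-1}(\sigma(t))\ge v_{t-1}(\sigma(t-1))-D_t$. Its contribution to $\sum_te_t$ therefore telescopes to at most $v_m(\sigma(m))+D$. The value $V$ is attained in $G_m$, so $v_m(\sigma(m))\le V+D$. This gives the first bound.

For the second, let $\sigma$ be the state of ALG before step $t$. Then
$$d(y_{t-1},y_t)\le D_t+v_t(\sigma(t))-v_t(y_t)\le2D_t+e_t+v_{t-1}(y_{t-1})-v_t(y_t).$$
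Summing over $t$ completes the proof. ∎

### 2.5 Proof of Theorem 1

Take $Y'$ from Corollary 4. In each step,
$$v_t(Y'_t)\le v_{t-1}(Y'_{t-1})+d(Y'_{t-1},Y'_t)+e_t\cdot\mathbf 1[Y'_t\text{ misses }R_t].$$
We sum over $t$, take expectations, and apply Lemma 5 to get $V\le\mathbf E[\mathrm{len}(Y')]+(V+2D)/2$. Hence $V\le2\,\mathbf E[\mathrm{len}(Y')]+2D$. Using Lemma 5 again,
$$\mathrm{ALG}\le2N\,\mathbf E[\mathrm{len}(Y')]+(4N+2)D\le6N(4kn^3)^h\big(\mathbf E[\mathrm{len}(Y)]+D\big).\qquad∎$$

## 3 Tracking Problem

In this section, $d$ is the metric of a single space, and $z_0$ is its starting point.

### 3.1 Problem definition

A *tracker* controls $K$ markers, all initially at $z_0$. In step $t$, it is shown a point $z_t$ and quotes a finite *price* $\pi_t\ge0$. It then receives an arbitrary *payment* $u_t\in[0,\pi_t]$. If $u_t=\pi_t$, it must place a marker at $z_t$. Otherwise, its markers stay where they are. Let $U=\sum_tu_t$.

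**Theorem 6.** *For each $\theta\in(0,1)$, there is $K=2^{O(\theta^{-3})}$ with the following property. For every metric space and every $\Gamma>0$, there is a deterministic tracker such that*

1. *its markers move by at most $K^3U/\Gamma$ in total;*
2. *every trajectory $x$ with $x_0=z_0$ satisfies $\sum_{t:\,x_t=z_t}u_t\le\theta U+\Gamma\cdot\mathrm{len}(x)$.*

Multiplying the metric by $\Gamma$, we may assume that $\Gamma=1$. We set
$$\eta=\theta/3,\qquad W=\lceil6/\eta^2\rceil,\qquad K=\lceil2(W+1)^W/\eta\rceil.$$

### 3.2 Constructing the tracker

The tracker has a *clock* $\tau_t=\sum_{s<t}u_s$, where $u_0=0$. It grows a rooted tree with one node per step. Node $t$ has a value $\beta_t$, and the root $0$ has $\beta_0=0$. The *budget* of a point $x$ after step $t$ is
$$b_t(x)=\max_{s\le t}\{\beta_s-d(z_s,x)\}.$$
The parent of node $t$ is a node $s$ attaining $b_{t-1}(z_t)$, and the edge between them has length $d(z_s,z_t)$.

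Each marker has a *virtual copy* that moves continuously on the tree, starting at the root. For this purpose, edges of length zero are contracted. The copies follow Double Coverage (DC): every copy that has no other copy on its path to the target moves towards the target at unit speed. Among co-located copies, only one may move.

The price is $\pi_t=\pi_t'+\pi_t''$. The first part is $\pi_t'=\eta\tau_t-b_{t-1}(z_t)$. The second is such that DC needs time $K^2\pi_t''$ to bring a copy to node $t$. A payment is split into $u_t'=\min\{u_t,\pi_t'\}$ and $u_t''=u_t-u_t'$, and the tracker acts as follows.

1. It sets $\beta_t=b_{t-1}(z_t)+u_t'$.
2. It runs DC towards node $t$ for time $K^2u_t''$.
3. If $u_t=\pi_t$, it takes a marker whose copy is at node $t$ and moves it to $z_t$.

### 3.3 Budget invariant

By induction, $\beta_t\le\eta\tau_t$ for all $t$, and thus $\pi_t'\ge0$. We call node $t$ *full* if $\beta_t=\eta\tau_t$. The root is full, and so is every node with $u_t''>0$.

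**Observation 7.** *Every trajectory $x$ with $x_0=z_0$ satisfies $\sum_{t:\,x_t=z_t}u_t'\le\eta U+\mathrm{len}(x)$.*

*Proof.* Budgets are 1-Lipschitz and never decrease, so
$$b_t(x_t)\ge b_{t-1}(x_{t-1})-d(x_{t-1},x_t)+u_t'\cdot\mathbf 1[x_t=z_t].$$
The left side starts at $0$ and never exceeds $\eta U$. ∎

It remains to show that the second parts of the payments are small in total.

### 3.4 Analysis of Double Coverage

**Lemma 8.** *Suppose a walk in the final tree starts at the root, visits the nodes of a set $S$ in increasing order, and has length at most $2U$. Then $\sum_{t\in S}u_t''\le2U/K$.*

*Proof.* Let $\rho$ be the tree metric, $s_1,\dots,s_K$ the positions of the copies, and $x$ the position of the walk. The walk advances between runs of DC, and it is at node $t$ during step $t\in S$. Define
$$\Psi=\sum_j\rho(x,s_j)-\frac1{K+1}\sum_{i<j}\rho(s_i,s_j).$$
Initially $\Psi=0$, and $\Psi\ge0$ by the triangle inequality. The moves of the walk increase $\Psi$ by at most $2KU$ in total.

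Consider a moment when $g$ copies move, ignoring the finitely many moments at which a moving copy is at a node or at another copy. At most one of them moves away from $x$, because two such copies would both lie on the path from the target to $x$. So the first sum changes at rate at most $2-g$, and at rate $-g$ if $x$ is the target.

Let $K_i$ count the $i$-th moving copy together with the copies behind it, so that $\sum_iK_i=K$. The sum of pairwise distances changes at rate
$$\sum_i\big((K_i-1)-(K-K_i)\big)=2K-g(K+1).$$
Thus $\Psi$ changes at rate at most $2/(K+1)$, and at rate $2/(K+1)-2$ if $x$ is the target. DC runs for total time at most $K^2U$, and hence
$$0\le2KU+\frac{2K^2U}{K+1}-2K^2\sum_{t\in S}u_t''.$$
Rearranging gives the lemma. ∎

### 3.5 Covering the tree by walks

**Lemma 9.** *It holds that $\sum_tu_t''\le2\eta U$.*

*Proof.* Let $\mathcal T$ be the subtree formed by the full nodes and their ancestors. We cover it by few short walks, except for nodes with a small total payment.

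*Paths.* Each inner node of $\mathcal T$ selects the child whose subtree in $\mathcal T$ contains the highest-numbered node. This partitions the nodes of $\mathcal T$ into downward paths.

For a path $P$, let $a(P)$ be the parent of its top node, with $a(P)=0$ for the path containing the root. The *parent* of a non-root path $P$ is the path containing $a(P)$. Let $e(P)$ be the last node of $P$. It is a leaf, hence full, and it is the highest-numbered node in the subtree of the top of $P$.

Let $\mathrm{len}(P)$ be the tree distance from $a=a(P)$ to $e=e(P)$. The value of a non-root node $t$ equals the value of its parent, minus the edge length, plus $u_t'$. Therefore,
$$\sum_{t\in P}u_t'=\mathrm{len}(P)+\beta_e-\beta_a\ge\mathrm{len}(P)+\eta(\tau_e-\tau_a).\tag{1}$$
In particular, the total edge length of $\mathcal T$ is at most $U$.

*Intervals.* Assign to $P$ the closed interval $I(P)=[\tau_a,\tau_e+u_e]$. It contains $[\tau_t,\tau_t+u_t]$ for each $t\in P$, and it contains the intervals of all descendant paths. By (1), $\sum_P|I(P)|\le U/\eta+U\le2U/\eta$.

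Order the paths by nonincreasing $|I(P)|$. Call $P$ *crowded* if $I(P)$ meets the intervals of at least $W$ earlier paths. Call it *good* if neither $P$ nor any of its ancestors is crowded.

Stretch every interval by a factor of three about its center. The original interval of a crowded path then lies inside at least $W$ stretched intervals. Hence the union of the crowded intervals has measure at most $6U/(\eta W)\le\eta U$. The intervals $[\tau_t,\tau_t+u_t]$ have disjoint interiors, so the nodes on paths that are not good have total payment at most $\eta U$.

*Walks.* Color the good paths greedily with $W$ colors, so that paths of the same color have disjoint intervals. The *signature* of a good path is the sequence of colors from the root path down to it. The colors in a signature are distinct, so there are at most $(W+1)^W$ signatures.

Fix a signature, and let $S$ be the set of nodes on the paths with that signature. We claim that, for any node $v$ of $\mathcal T$, the members of $S$ in the subtree of $v$ are consecutive in $S$.

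Let $t_1<t_2<t_3$ be in $S$, with $t_1$ and $t_3$ in the subtree of $v$. The path $P$ containing $v$ is good, and its signature is a prefix of the fixed one. The path of $t_2$ equals or descends from a path $P'$ with the same signature as $P$. The point $\tau_{t_2}$ lies in $I(P')$ and in $[\tau_{t_1},\tau_{t_3}]\subseteq I(P)$, so $P'=P$. There are two cases.

- If $P$ has the fixed signature, then $t_1,t_2\in P$, and $t_2$ is below $t_1$.
- Otherwise, $t_1$ and $t_2$ lie on or below child paths $Q_1$ and $Q_2$ of $P$ that have the same color. The node $a(Q_1)$ is in the subtree of $v$. If $Q_2\ne Q_1$, then $I(Q_1)$ lies entirely before $I(Q_2)$, so $a(Q_2)$ is below $a(Q_1)$ on $P$.

In both cases $t_2$ is in the subtree of $v$, which proves the claim.

The walk visiting $S$ in increasing order therefore crosses each edge of $\mathcal T$ at most twice, and its length is at most $2U$. Applying Lemma 8 to every signature gives
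$$\sum_tu_t''\le\eta U+(W+1)^W\cdot2U/K\le2\eta U.\qquad∎$$

### 3.6 Proof of Theorem 6

The copies move by at most $K\cdot K^2U$ in total. The tree distance between nodes $s$ and $t$ is at least $d(z_s,z_t)$, so no marker moves more than its copy. This gives property 1. Property 2 follows by adding Observation 7 and Lemma 9. ∎

## 4 Solving the Grid Problem

Our algorithm Lazy-Grid-Maintenance (LGM) uses $r$ trackers in each space. Tracker $(i,j)$ works in $M_i$ and is shown the $j$-th pair of a request whenever that pair concerns server $i$. The parameters are fixed in the following order:
$$\theta=\frac{\delta}{4r},\qquad K=K(\theta),\qquad N=(rK)^k,\qquad\Lambda=N+1,\qquad\Gamma=\frac{20\,r\Lambda K^3}{\delta}.$$
Below, a state also stands for its current position.

LGM keeps a $\Lambda$-Lipschitz function $w:M\to\mathbb R$, initially $w(x)=\Lambda d(o,x)$. It changes $w$ only by the operation PENALIZE$(\gamma)$, which for the current request $R$ sets
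$$w(x)\leftarrow\min_\sigma\big\{w(\sigma)+\gamma\cdot\mathbf 1[\sigma\text{ misses }R]+\Lambda d(\sigma,x)\big\}.$$

Let $\xi_\nu$, one for each state $\nu$, be independent and uniform in $[0,1]$. The *score* of a state is
$$f(\sigma)=w(\sigma)+\sum_\nu\xi_\nu\,d(\sigma,\nu).$$
The *leader* is the state with the smallest score, with ties broken in a fixed order. Let $\mathrm{gap}$ be the smallest score of a state serving $R$ minus the score of the leader. It is $\infty$ if no state serves $R$. LGM uses only the distribution of $\mathrm{gap}$, so it is deterministic.

> **Algorithm 1: Lazy-Grid-Maintenance**
>
> Input: a request $R=\{(i_1,p_1),\dots,(i_s,p_s)\}$, where $s\le r$.
>
> 1. For each $j$, show $p_j$ to tracker $(i_j,j)$, obtain its price $\pi_j$, and declare $j$ open. Set $c\leftarrow0$.
> 2. For each open $j$ with $\pi_j=c$, pay its tracker in full and close $j$.
> 3. Let $\gamma=\min\{g\ge0:\Pr[\mathrm{gap}>g]\le\delta\}$ and $\pi=\min\{\pi_j:j\text{ is open}\}$, where $\min\emptyset=\infty$.
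> 4. If $c+\gamma\ge\pi$, execute PENALIZE$(\pi-c)$, set $c\leftarrow\pi$, and go to Line 2.
> 5. Execute PENALIZE$(\gamma)$, set $c\leftarrow c+\gamma$, and pay $c$ to the tracker of each open $j$.

We let $Y_t$ be the position of the leader at the end of step $t$, using the same $\xi$ in all steps. Let $T$ be the sum of the final values of $c$ over all steps. The trackers receive at most $rT$ in total, so by Theorem 6,
$$D\le\frac{K^3rT}{\Gamma}=\frac{\delta T}{20\Lambda}.\tag{2}$$

### 4.1 Termination

Each return to Line 2 closes an index. Once $j$ is closed, a marker stays at $p_j$ until the end of the step. Some state then serves $R$, so $\mathrm{gap}$ is bounded and $\gamma$ is finite. Thus $\gamma$ and $\pi$ are never both infinite, and Line 5 is reached after at most $r$ returns.

### 4.2 Potential function

We use the potential $\Phi=\mathbf E[\min_\sigma f(\sigma)]$, which is initially zero. When a marker moves by $\Delta$, every score changes by at most $(\Lambda+N)\Delta\le2\Lambda\Delta$, and so does $\Phi$.

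**Lemma 10.** *Each operation PENALIZE$(g)$ executed by LGM increases $\Phi$ by at least $\delta g$. Moreover, $Y$ is $\delta$-feasible.*

*Proof.* Let $f$ and $f'$ be the scores before and after the operation, and let $\hat f(\sigma)=f(\sigma)+g\cdot\mathbf 1[\sigma\text{ misses }R]$. Clearly $f'\le\hat f$.

Let $\sigma$ be the new leader, and let $\sigma'$ attain the minimum in the update of $w(\sigma)$. The random part of the score is $N$-Lipschitz and $\Lambda=N+1$, so
$$f'(\sigma)\ge\hat f(\sigma')+d(\sigma,\sigma')\ge f'(\sigma')+d(\sigma,\sigma').$$
Hence $d(\sigma,\sigma')=0$ and $f'(\sigma)=\hat f(\sigma)$. It follows that $\sigma$ minimizes $\hat f$ and that $\min f'=\min\hat f$.

The smallest score therefore grows by $\min\{g,\mathrm{gap}\}$. LGM always uses $g\le\gamma$, so $\Phi$ grows by $\int_0^g\Pr[\mathrm{gap}>u]\,du\ge\delta g$.

For two states $\sigma,\sigma'$ at different positions, $f(\sigma')-f(\sigma)$ is affine in $\xi_\sigma$ with slope $d(\sigma,\sigma')>0$. So their values of $\hat f$ differ almost surely. Up to a null event, the leader after Line 5 thus misses $R$ only if $\mathrm{gap}>\gamma$ held before that line. This has probability at most $\delta$. ∎

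### 4.3 Movement of the leader

**Lemma 11.** *It holds that $D+\mathbf E[\mathrm{len}(Y)]\le3N^2T$.*

*Proof.* Consider an event that changes every score by at most $g$. The leader can change from $\sigma$ to $\sigma'$ only if $0\le f(\sigma')-f(\sigma)\le2g$ before the event. By the slope computed above, this has probability at most $2g/d(\sigma,\sigma')$ whenever the distance is positive. Summing over pairs, the expected distance between the old and the new leader, measured before the event, is at most $2N^2g$.

PENALIZE$(g)$ changes each score by at most $g$. A marker move of length $\Delta$ changes each score by at most $2\Lambda\Delta$ and displaces the new leader by at most $\Delta$. Thus
$$\mathbf E[\mathrm{len}(Y)]\le2N^2T+(4N^2\Lambda+1)D,$$
and the lemma follows from (2). ∎

### 4.4 Movement of OPT

**Lemma 12.** *It holds that $T\le(4r\Gamma/\delta)\cdot\mathrm{OPT}$.*

*Proof.* We define a *shadow* of OPT, in which every server rides on a marker. In each step, fix a pair $(i_j,p_j)$ by which OPT serves the request. If $j$ gets closed, shadow server $i_j$ immediately jumps to the marker placed at $p_j$.

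After a jump, the shadow server coincides with its counterpart in OPT. So the length of a jump is at most the distance the two have covered since the previous jump, or since the start. Riding contributes at most $D$ in total. Hence the shadow travels at most $\mathrm{OPT}+2D$.

Within a step, the shadow can miss the request only while $j$ is open. The penalties issued during that time sum to the payment made to tracker $(i_j,j)$. At this payment, server $i_j$ of OPT stands at the point shown to the tracker. By property 2 of Theorem 6, summed over all trackers, the penalties issued while the shadow misses total at most $\theta rT+r\Gamma\cdot\mathrm{OPT}$.

The value of $w$ at the shadow grows only by these penalties and by at most $\Lambda$ times the distance traveled. The random part of its final score is at most $ND$. Together with Lemma 10, the final potential therefore satisfies
$$\delta T-2\Lambda D\le\Phi\le\theta rT+r\Gamma\cdot\mathrm{OPT}+\Lambda(\mathrm{OPT}+2D)+ND.$$
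We have $\theta rT=\delta T/4$, and $5\Lambda D\le\delta T/4$ by (2). Hence $\delta T/2\le(r\Gamma+\Lambda)\cdot\mathrm{OPT}\le2r\Gamma\cdot\mathrm{OPT}$. ∎

### 4.5 Competitiveness

**Fact 13.** *For every $a\ge4$, it holds that $n^a\le\exp_k((r+2)^a)$.*

*Proof.* We have $n_{j-1}\ge4^j\ge j2^j$. So $\mu_j\le n_{j-1}^{2j}$ and $\log n_j\le2n_{j-1}^{2j}$. The numbers $q_j=n_j^{2j+a}$ then satisfy
$$\log q_j\le(4j+2a)\,n_{j-1}^{2j}\le n_{j-1}^{2j+a-2}=q_{j-1},$$
and $q_0=(r+2)^a$. ∎

**Theorem 14.** *For all metric spaces $M_1,\dots,M_k$, SSR has a deterministic strictly $\exp_{k+1}(r^{O(1)})$-competitive algorithm. The implied constant is absolute.*

*Proof.* By Lemmas 10–12, LGM solves the Grid problem at cost at most $(12N^2r\Gamma/\delta)\cdot\mathrm{OPT}$. Since $k,r\le n$, we have $1/\theta=n^{O(1)}$. So $K$, $N$ and $\Gamma$ are all $2^{n^{O(1)}}$, and $h=O(\log n)$. Theorem 1 gives the ratio $2^{n^{O(1)}}$, and Fact 13 completes the proof. ∎

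Taking $r=k$ and $r=k\ell$ yields the upper bounds in Table 1.

## 5 Lower Bound

We show that $k-1$ servers on real lines can force the last server to chase sets of tower size.

### 5.1 Gadgets

Consider some servers on real lines. A *$q$-gadget with parameters $(\varepsilon,H)$* is a finite sequence of requests for them, each with a color from $[q]$, such that

- for each color, some trajectory of length at most $\varepsilon$, starting and ending at the origin, serves all requests of the other colors;
- every trajectory serving all the requests has length at least $H$, wherever it starts.

A class of requests *has $q$-gadgets* if they exist for all $\varepsilon,H>0$.

**Lemma 15.** *For one server on a line, requests with at most $\ell$ points have $2^\ell$-gadgets.*

*Proof.* For $\ell=0$, we formally allow the empty request. No trajectory serves it, so it is a 1-gadget.

For the inductive step, let $a=\varepsilon/4$ and $s=\lceil H/a\rceil$. Take a $2^\ell$-gadget with parameters $(\varepsilon/(2s),a)$. Let $A$ be this gadget with the point $a$ added to each request. Let $B$ be the gadget translated by $a$, with new colors, and with the point $0$ added to each request. We use the sequence $(AB)^s$.

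During $A$, a trajectory serving everything either visits $a$ or travels at least $a$. During $B$, it either visits $0$ or travels at least $a$. Each repetition of $AB$ thus costs at least $a$, for a total of at least $H$.

To omit a color of $A$, the server follows the cheap closed trajectory during $A$ and rests at $0$ during $B$. To omit a color of $B$, it goes to $a$, acts symmetrically, and finally returns. The length is at most $2a+s\cdot\varepsilon/(2s)=\varepsilon$. ∎

### 5.2 Simulating set requests

Suppose servers $1,\dots,j$ have $q$-gadgets, and let $P=\{p_1,\dots,p_q\}\subseteq M_{j+1}$, with repetitions allowed. The *$(\varepsilon,H)$-block of $P$* is a $q$-gadget with these parameters in which the pair $(j+1,p_c)$ is added to every request of color $c$. The definition of a gadget gives the following.

**Observation 16.** *If server $j+1$ rests at a point of $P$, the block can be served by moving servers $1,\dots,j$ along a closed trajectory of length at most $\varepsilon$ from the origin. In any trajectory serving the block, either server $j+1$ visits $P$ or servers $1,\dots,j$ travel at least $H$.*

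**Lemma 17.** *Consider $j$ servers on lines, and requests with at most $\ell$ points for server 1 and one point for each other server. These requests have $\exp_j(\ell)$-gadgets.*

*Proof.* The case $j=1$ is Lemma 15. Suppose the first $j$ servers have $q$-gadgets. By Lemma 15, server $j+1$ alone has a $2^q$-gadget with parameters $(\varepsilon/2,H)$, consisting of some number $s$ of sets of at most $q$ points. Replace each set by its $(\varepsilon/(2s),H)$-block, and give the entire block the color of the set.

By Observation 16, omitting a color allows a closed trajectory of length at most $\varepsilon$. A trajectory serving everything either pays $H$ within one block or makes server $j+1$ visit all the sets in order. In both cases its length is at least $H$. ∎

### 5.3 Reduction from set chasing

We use the following known bounds. For every $q$, there are metric spaces in which chasing sets of at most $q$ points with one server has deterministic competitive ratio $\Omega(2^q)$ [FFK+98] and randomized competitive ratio $\Omega(q^2)$ [BCR23].

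**Theorem 18.** *Let $r\ge k\ge2$ and $q=\exp_{k-1}(r-k+1)$. There are metric spaces in which SSR has deterministic competitive ratio $\Omega(2^q)$ and randomized competitive ratio $\Omega(q^2)$. For $r=k$, this holds for the generalized $k$-server problem.*

*Proof.* Let $M_1,\dots,M_{k-1}$ be lines with servers starting at the origin, and let $M_k$ be arbitrary. By Lemma 17 with $\ell=r-k+1$, the first $k-1$ servers have $q$-gadgets. The resulting blocks have requests of size at most $r$. For $r=k$, they have exactly one point per server.

We turn a $c$-competitive algorithm ALG for SSR into a $c$-competitive algorithm for chasing sets of at most $q$ points in $M_k$. On the $t$-th set $P_t$, we feed ALG the $(2^{-t},H_t)$-block of $P_t$. Here $H_t$ exceeds twice the diameter of the set consisting of the starting point and $P_1\cup\dots\cup P_t$. The blocks do not depend on the choices of ALG.

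If server $k$ visits a point of $P_t$ during the block, the chaser moves to that point. Otherwise, the chaser moves to an arbitrary point of $P_t$, and we call the step *exceptional*.

Delete the exceptional steps from the trajectory of the chaser, one at a time. Deleting step $t$ shortens the trajectory by at most $H_t$, which ALG has paid with its first $k-1$ servers. What remains is a subsequence of the trajectory of server $k$. So the chaser pays no more than ALG.

By Observation 16, the optimum of the SSR input exceeds the chasing optimum by at most $\sum_t2^{-t}\le1$. The chaser is thus $c$-competitive, and the cited bounds apply. ∎

The tower persists when $M_k$ is a line as well. Chasing $q$-subsets of $q+1$ fixed points is the $q$-server problem on those points, with the chaser as the unoccupied point. In every metric, its deterministic ratio is at least $q$ [MMS90] and its randomized ratio is $\Omega(\log q)$ [BCR23].

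## 6 Conclusions

We showed that server problems with a bounded number of alternatives per request admit competitive ratios independent of the metric. For the generalized $k$-server problem, the optimal ratio is a tower of height between $k-O(1)$ and $k+\log^*k+O(1)$, with or without randomization.

The exact height remains open. Our lower bound offers different points to different servers, so it does not apply to the weighted $k$-server problem. Whether that problem has an elementary competitive ratio in arbitrary metrics is a natural next question.
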